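# Repeated updates and the convergence rate of the limited-memory BFGS method with a fixed initial matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Repeating the stored BFGS updates, finitely [1, 2] or infinitely many times [18], helps the L-BFGS method in experiments. We prove that it changes the order of the worst-case cost, measured by the asymptotic number of iterations per digit, when the initial matrix is fixed and the stepsizes need only satisfy the Wolfe conditions. Let the function be smooth and uniformly convex, and let the initial matrix majorize the inverse Hessian at the minimizer. With $m$ stored pairs and sufficiently many forward and backward repetitions, the cost is at most a constant times the mean of the $m+1$ largest eigenvalues of the preconditioned Hessian. Without repetition this fails. For every $m\ge2$ and every large $\kappa$ we construct a nearly quadratic function whose Hessian at the minimizer is the identity plus a rank-one matrix and has condition number at most $\kappa$. On this function L-BFGS, with the identity as initial matrix, an initially empty memory and suitable Wolfe stepsizes, has cost $\Omega(\kappa/\ln^2\kappa)$ uniformly in $m$. The repeated method has cost $O(1+\kappa/m)$.

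**Keywords:** Unconstrained minimization, variable metric methods, limited-memory methods, the repeated BFGS update, rate of convergence, Blaschke products

## 1 Introduction

Let $f:\mathbb R^N\to\mathbb R$ be twice continuously differentiable and uniformly convex, with bounded Hessian, minimizer $x_*$, minimum $f_*$ and $G=\nabla^2f(x_*)$. We study variable metric (VM) line search methods that build their matrix from a fixed initial matrix $H^I$ and the last $m$ pairs of difference vectors.

The L-BFGS method [13, 14] and its compact form, the BNS method [4], apply each stored update once. Al-Baali [1, 2] proposed to apply some of them again, and Vlček and Lukšan [18] found the limit of infinitely many repetitions. Their evidence for faster convergence is numerical, since the theory in [18] gives only the R-linear convergence that L-BFGS already has. Repetition supplies no new information about $f$, so it is not clear that it can save more than a constant factor.

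We show that it can save a factor of the order of $\min(m,\kappa)/\ln^2\kappa$, where $\kappa$ bounds the condition number. Define the *cost* $T$ of a run by

$$\limsup_{k\to\infty}\,(f_k-f_*)^{1/k}=\exp(-1/T).\tag{1.1}$$

The constants implied below depend only on the line search parameters.

1. Let $H^I\succeq G^{-1}$ and let $\bar\lambda$ be the mean of the $m+1$ largest eigenvalues of $H^IG$. With sufficiently many forward and backward repetitions, $T=O(\bar\lambda)$ for all Wolfe stepsizes (Theorem 7.1). A weaker bound holds for any positive definite $H^I$. For quadratic functions the estimates also hold for the limit update of [18], from arbitrary stored steps. There the order $\bar\lambda$ cannot be improved in general (Theorems 3.1 and 4.1).

2. For every $m\ge2$ and every large $\kappa$ there is a nearly quadratic $f$ with $G=I+\Lambda ee^T$, $|e|=1$, $1<1+\Lambda\le\kappa$, on which L-BFGS with $H^I=I$ and suitable Wolfe stepsizes has $T=\Omega(\kappa/\ln^2\kappa)$ (Theorem 5.1). The repeated method has $T=O(1+\kappa/m)$ on this function.

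Thus a single large eigenvalue can make L-BFGS almost as slow as the worst case of steepest descent, however many pairs are stored. Relative stepsize errors bounded by any fixed negative power of $\kappa$ are enough to cause this.

A fixed $H^I\succeq G^{-1}$ is natural when $f$ is a convex function plus a quadratic regularizer. Our results do not cover the scaling $H^I_k=(s^Ty/y^Ty)I$ or the corrections for conjugacy used in the implementation of [18].

The classical analysis [13] gives a linear rate that does not improve with $m$. Faster rates are known for methods that aggregate or greedily choose the stored pairs [3, 8], and for windowed Anderson acceleration [10, 12]. Closest to our setting is [11], where minimization over a short window of gradients and steps is shown to be locally fast if $G$ is a multiple of the identity plus a low-rank matrix. We know of no earlier proof that repetition improves the order of the cost. The idea of looking for slow iterates with a rotational symmetry is taken from examples for conjugate gradients [6, 16] and for the nonconvex BFGS method [7]. The operators we use to construct such iterates are those of Clark [5].

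Section 2 recalls the standard method and Section 3 treats the repeated update for quadratic functions. Slow sequences are constructed in Section 4 and reached from an empty memory in Section 5. Section 6 describes the implementation and Section 7 deals with general functions.

We write $|\cdot|$ for the modulus and the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\varrho(\cdot)$ for the spectral radius and $\succeq$ for the semidefinite order.

## 2 The standard BNS method

The iterations are $x_{k+1}=x_k+s_k$, $s_k=t_kd_k$, $d_k=-H_kg_k$, where $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. The stepsize $t_k>0$ satisfies the Wolfe conditions

$$f_{k+1}-f_k\le\varepsilon_1t_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\varepsilon_2g_k^Td_k,\tag{2.1}$$

with $0<\varepsilon_1<1/2$ and $\varepsilon_1<\varepsilon_2<1$. With $y_j=g_{j+1}-g_j$ and $b_j=s_j^Ty_j>0$, the BFGS update is

$$\mathcal B_j(H)=s_js_j^T/b_j+(I-s_jy_j^T/b_j)\,H\,(I-y_js_j^T/b_j).\tag{2.2}$$

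At iteration $k$ the pairs with $k-m\le j<k$ are stored. In a run from an empty memory, pairs that do not yet exist are omitted. We call

$$\mathcal F_k=\mathcal B_{k-1}\circ\dots\circ\mathcal B_{k-m},\qquad \mathcal F_k^*=\mathcal B_{k-m}\circ\dots\circ\mathcal B_{k-1}$$

the forward and the backward sweep. The *standard method* uses $H_k=\mathcal F_k(H^I)$, where $H^I$ is symmetric positive definite. Let the columns of $S,Y$ be the stored vectors, oldest first. Let $D$ and $R$ be the diagonal and the upper triangular part (diagonal included) of $A=S^TY$. By [4],

$$\mathcal F_k(H)=SR^{-T}DR^{-1}S^T+(I-SR^{-T}Y^T)\,H\,(I-YR^{-1}S^T).\tag{2.3}$$

Update (2.2) is unchanged if $s_j$ and $y_j$ are multiplied by the same nonzero number. All our methods are invariant under affine changes of variables, provided that $H^I$ is transformed as an inverse Hessian. We may therefore use *normal coordinates*, in which $x_*=0$ and $G=I$. The eigenvalues of $H^IG$ then become those of $H^I$, and we put $E=H^I-I$.

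If $f$ is quadratic, then $g_k=x_k$ and $y_j=s_j$ in these coordinates. Hence $\mathcal B_j(H)-I=P_j(H-I)P_j$ with $P_j=I-s_js_j^T/|s_j|^2$, and

$$\mathcal F_k(H)-I=Q_k(H-I)Q_k^T,\quad \mathcal F_k^*(H)-I=Q_k^T(H-I)Q_k,\quad Q_k=P_{k-1}\cdots P_{k-m}.\tag{2.4}$$

The number $\beta_k=g_{k+1}^Td_k/g_k^Td_k$ is then the relative error of the stepsize, and (2.1) is equivalent to $2\varepsilon_1-1\le\beta_k\le\varepsilon_2$. With $\omega=1-\max(\varepsilon_2,1-2\varepsilon_1)^2$ we get

$$|x_{k+1}|^2=\big(1-(1-\beta_k^2)\gamma_k\big)|x_k|^2\le(1-\omega\gamma_k)|x_k|^2,\qquad \gamma_k=\frac{(x_k^Td_k)^2}{|x_k|^2|d_k|^2}.\tag{2.5}$$

## 3 The repeated BNS update

The *infinitely repeated update* is $H_k=\lim_{i\to\infty}\mathcal F_k^i(H^I)$. Let $C=AR^{-1}-I$. Theorem 3.1 of [18] states that if $\varrho(C)<1$, then $A$ is nonsingular and

$$H_k=SX^*S^T+(I-SA^{-T}Y^T)\,H^I(I-YA^{-1}S^T),\tag{3.1}$$

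where $X^*$ is the unique solution of $X=C^TXC+R^{-T}DR^{-1}$, and this solution is positive definite. For general functions the limit need not exist. We therefore also use the *$r$-fold symmetric update*

$$H_k=(\mathcal F_k\circ\mathcal F_k^*)^r(H^I),\qquad r\ge1,\tag{3.2}$$

which is always defined and positive definite.

Let $\lambda_i$ be the maximum of $1$ and the $i$-th largest eigenvalue of $H^IG$, with $\lambda_i=1$ for $i>N$. Let $\theta$ be the minimum of $1$ and the smallest eigenvalue of $H^IG$, and put $\bar\lambda_n=(\lambda_1+\dots+\lambda_n)/n$.

**Assumption 3.1.** *An integer $n$ with $1\le n\le m+1$ is given. Either the infinitely repeated update is used, or (3.2) is used with $r\ge4n^3\ln\lambda_1$.*

In the rest of this section $f$ is quadratic and the coordinates are normal. The steps stored before the iterations under consideration may be arbitrary nonzero vectors, with $y_j=s_j$.

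**Lemma 3.1.** *Both repeated updates have the form $H_k=I+\Pi_kE\Pi_k$, where $\Pi_k$ is symmetric and $0\preceq\Pi_k\preceq I$. For (3.2), $\Pi_k=(Q_kQ_k^T)^r$. For the infinitely repeated update, $\Pi_k$ is the orthogonal projector onto the orthogonal complement of the stored steps.*

**Proof.** The first case follows from (2.4). The matrix $Q_k$ is the identity on the orthogonal complement of the stored steps and leaves their span invariant. Its norm on that span is less than one, because $|Q_kv|=|v|$ only if every factor fixes $v$. Thus $Q_k^i$ tends to the stated projector. □

We denote

$$p_k=E\Pi_kx_k,\quad v_k=\Pi_kp_k,\quad c_k=x_k^Tv_k,\quad u_k=v_k/|v_k|\ \ (\text{if }v_k\ne0).$$

Then $d_k=-(x_k+v_k)$, and $\Pi_k^2\preceq\Pi_k$ gives

$$|v_k|^2\le v_k^Tp_k.\tag{3.3}$$

The next lemma shows what repetition achieves. Inexact line searches destroy the conjugacy of the steps, but for $E\succeq0$ the long vectors $v_k$ still form angles that are obtuse or nearly right.

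**Lemma 3.2.** *Let Assumption 3.1 hold, $0<k-j<n$, $|v_j|\ge|x_j|>0$ and $|v_k|\ge|x_k|>0$. Then*

$$u_j^Tu_k\le\frac1n-\frac{c_k}{|v_j||v_k|}.\tag{3.4}$$

**Proof.** We first show that

$$1-|Q_k^Tu_k|^2\le1/(4n^3).\tag{3.5}$$

For the infinitely repeated update the left side is zero. For (3.2) put $\mu_i=p_k^T(Q_kQ_k^T)^ip_k>0$. The ratios $\mu_{i+1}/\mu_i$ are nondecreasing by the Schwarz inequality, and $|p_k|\le\|E\||x_k|\le\lambda_1|v_k|$. Therefore

$$|Q_k^Tu_k|^2=\frac{\mu_{2r+1}}{\mu_{2r}}\ge\Big(\frac{\mu_{2r}}{\mu_0}\Big)^{1/(2r)}\ge\lambda_1^{-1/r}\ge1-\frac{\ln\lambda_1}r,$$

which gives (3.5).

Set $w_k=u_k$ and $w_i=P_iw_{i+1}$ for $i=k-1,\dots,j$. Since $k-j\le m$,

$$\sum_{i=j}^{k-1}|w_{i+1}-w_i|^2=1-|w_j|^2\le1-|Q_k^Tu_k|^2 .$$

Hence $\Sigma=\sum_{i=j}^{k-1}|w_{i+1}-w_i|\le1/(2n)$. From $w_i\perp s_i$ and $|x_{i+1}|\le|x_j|$ we get

$$w_i^Tx_i=w_i^Tx_{i+1}\ge w_{i+1}^Tx_{i+1}-|w_{i+1}-w_i||x_j|.$$

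Summation yields $w_j^Tx_j\ge c_k/|v_k|-\Sigma|v_j|$. As $w_j\perp d_j$, we have $w_j^Tv_j=-w_j^Tx_j$, so $w_j^Tu_j\le\Sigma-c_k/(|v_j||v_k|)$. It remains to use $|u_k-w_j|\le\Sigma$. □

**Lemma 3.3.** *Let $u_k$, $k\in\mathcal J$, be at most $n$ unit vectors with $u_j^Tu_k\le1/n+K_{jk}$ for $j\ne k$, where $K$ is symmetric with nonnegative entries. If $M\succeq0$, then $\sum_{k\in\mathcal J}u_k^TMu_k$ is at most $4+2\|K\|$ times the sum of the $\min(n,N)$ largest eigenvalues of $M$.*

**Proof.** For nonnegative coefficients we have $|\sum\alpha_ku_k|^2\le(2+\|K\|)|\alpha|^2$. Splitting a general $\alpha$ into its positive and negative parts doubles this constant. Hence $\sum u_ku_k^T\preceq(4+2\|K\|)\Pi$, where $\Pi$ is the orthogonal projector onto the span of the $u_k$. The assertion follows from Ky Fan's maximum principle for $\operatorname{Tr}(M\Pi)$. □

**Theorem 3.1.** *Let $f$ be a strictly convex quadratic function, let Assumption 3.1 hold and let the stepsizes satisfy (2.1). Then any $n$ consecutive iterations give*

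$$f_{k+n}-f_*\le\exp(-n\nu)\,(f_k-f_*),$$

*where*

*(a) $\nu=\omega/(4\bar\lambda_n)$ if $H^I\succeq G^{-1}$,*

*(b) $\nu=\omega^2\theta^3/(207\,\bar\lambda_n)$ for any positive definite $H^I$.*

**Proof.** Number the iterations $0,\dots,n-1$. Put $a_k=|x_k|^2$ and $q_k=x_k^TH_kx_k=a_k+c_k$. We may assume $a_n>0$. By (2.5) and $\sum\gamma_k\ge n^2/\sum\gamma_k^{-1}$, it suffices to prove

$$\sum_{k=0}^{n-1}\gamma_k^{-1}\le n\omega/\nu,\qquad\text{where}\quad\gamma_k^{-1}=a_k|d_k|^2/q_k^2.\tag{3.6}$$

(a) Here $E\succeq0$ and $c_k\ge0$. With $h_k=|v_k|^2/q_k$ we have

$$\gamma_k^{-1}\le(a_k+2c_k+|v_k|^2)/q_k\le2+h_k.$$

Let $\mathcal J=\{k:h_k\ge1\}$, so that $|v_k|\ge|x_k|$ on $\mathcal J$. By (3.3) and the Schwarz inequality, $|v_k|^4\le c_k\,v_k^TEv_k$. Hence $h_k\le u_k^TEu_k$ on $\mathcal J$. Lemma 3.2 allows us to use Lemma 3.3 with $K=0$ and $M=E$, which gives

$$\sum\gamma_k^{-1}\le3n+4n(\bar\lambda_n-1)\le4n\bar\lambda_n .$$

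(b) From $H_k=I-\Pi_k^2+\Pi_kH^I\Pi_k$ we get $q_k\ge\theta a_k$ and $q_k\ge(\Pi_kx_k)^TH^I\Pi_kx_k$. Let $\mathcal J=\{k:|v_k|\ge2|x_k|\}$. Outside $\mathcal J$ we have $|d_k|\le3|x_k|$, so $\gamma_k^{-1}\le9/\theta^2$.

For $k\in\mathcal J$, relation (3.3) gives $|v_k|\le(q_k\,u_k^TH^Iu_k)^{1/2}+|x_k|$, and thus $|v_k|^2\le4q_k\,u_k^TH^Iu_k$. Since $|d_k|\le\frac32|v_k|$, we obtain

$$\gamma_k^{-1}\le\frac9\theta\,u_k^TH^Iu_k,\qquad \Delta_k:=a_k-a_{k+1}\ge\omega\gamma_ka_k\ge\frac{4\omega\theta^2a_k^2}{9|v_k|^2}.$$

By the second inequality, (3.4) and $-c_k\le a_k$, the hypothesis of Lemma 3.3 holds with

$$K_{jk}=\frac9{4\omega\theta^2}\,\frac{\sqrt{\Delta_j\Delta_k}}{\max(a_j,a_k)}.$$

The intervals $[a_{k+1},a_k]$ do not overlap, so

$$\sum_k\frac{\Delta_k}{\sqrt{a_k}\,\max(a_j,a_k)}\le\int_0^\infty\frac{da}{\sqrt a\,\max(a_j,a)}=\frac4{\sqrt{a_j}}.$$

Schur's test with the weights $\sqrt{\Delta_k/a_k}$ now gives $\|K\|\le9/(\omega\theta^2)$. Lemma 3.3 with $M=H^I$ yields

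$$\sum\gamma_k^{-1}\le\frac{9n}{\theta^2}+\frac9\theta\cdot\frac{22\,n\bar\lambda_n}{\omega\theta^2}\le\frac{207\,n\bar\lambda_n}{\omega\theta^3}.\qquad\square$$

With exact line searches on a quadratic function, repetition is eventually superfluous, by the usual hereditary argument [14]. Suppose the latest stored steps are orthogonal to each other and to $x_k$. Their projectors commute and are the leftmost factors of $Q_k$, so the next direction of the standard method is orthogonal to them. By induction, $Q_k$ is an orthogonal projector after $m$ iterations, and then all three updates coincide. The next section shows that this mechanism is very unstable.

## 4 Self-similar sequences of iterates

We look for runs in which each iterate is the previous one rotated and multiplied by $\rho\in(0,1)$. We represent vectors by rational functions, so that a sweep becomes multiplication by $z^m$.

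For $|a|<1$ let $\phi_a(z)=(z-a)/(1-\bar az)$. Then

$$1-|\phi_a(z)|^2=\frac{(1-|z|^2)(1-|a|^2)}{|1-\bar az|^2}.\tag{4.1}$$

Let $\mathcal A$ be a finite multiset in the open unit disk that is closed under conjugation. Put $\varphi=\pm\prod_{a\in\mathcal A}\phi_a$, with the sign chosen so that $\varphi(-1)=-1$. Put $B=z\varphi$, $\beta=B(\rho)$ and $N=\#\mathcal A+1$.

Let $\mathcal K$ be the space of functions $p(z)/\prod_{a\in\mathcal A}(1-\bar az)$, where $p$ is a real polynomial of degree less than $N$. We give it the inner product of the Hardy space, that is, the sum of products of Taylor coefficients, and identify it with the Euclidean space $\mathbb R^N$. It contains $1$, $\varphi$ and

$$\chi=\frac{1-B}{1+z},\qquad \xi=\frac{B-\beta}{z-\rho}.$$

We use three standard facts [9]. Multiplication by $\varphi$ or by $z$ is an isometry. A function of the Hardy space with real coefficients lies in $\mathcal K$ if and only if it is orthogonal to $z^jB$ for all $j\ge0$. Finally,

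$$|\chi|^2=|B'(-1)|=1+\sum_{a\in\mathcal A}\frac{1-|a|^2}{|1+a|^2}.\tag{4.2}$$

We write $v\equiv w$ if $v-w$ vanishes at the zeros of $B$, counted with multiplicity. Two elements of $\mathcal K$ related in this way are equal.

Let $P=I-\varphi\varphi^T$. For $v\in\mathcal K$ the function $zPv$ is orthogonal to $1$ and to all $z^jB$. Hence

$$Uv=zPv+(\varphi^Tv)\,1=zv+(\varphi^Tv)(1-B)$$

defines an orthogonal operator on $\mathcal K$. The operator $F=UP$ satisfies $Fv=zPv\equiv zv$.

We have $z\chi=-\chi+1-B$ and $z\xi=\rho\xi+B-\beta$. Taking inner products with $B$ gives $\varphi^T\chi=-1$ and $\varphi^T\xi=1$. Together with $U\varphi=1$ this yields

$$U\chi=-\chi,\qquad \rho U^{-1}\xi=\xi-(1-\beta)\varphi,\qquad |\xi|^2=\frac{1-\beta^2}{1-\rho^2},\tag{4.3}$$

where the last relation follows by taking norms in the second. For all integers $k$ we put

$$\bar x_k=\rho^kU^{-k}\xi,\qquad \varphi_k=U^{-k}\varphi,\qquad e=\chi/|\chi|.$$

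Then $\bar x_{k+1}-\bar x_k=-(1-\beta)\rho^k\varphi_k$.

**Lemma 4.1.** *Suppose that real numbers $\sigma$ and $h>|\xi|^2$ satisfy*

$$\xi+\sigma F^m\chi=h\varphi,\tag{4.4}$$

*and let*

$$\Lambda=\frac{\sigma^2|\chi|^2}{h-|\xi|^2},\qquad H^I=I+\Lambda ee^T,\qquad f(x)=\tfrac12|x|^2 .\tag{4.5}$$

*If the stored steps at $\bar x_k$ are the $m$ preceding differences of the sequence $\{\bar x_j\}$, then the standard method with $t_k=(1-\beta)/h$ moves to $\bar x_{k+1}$, and $\beta_k=\beta$.*

**Proof.** The operator $U$ commutes with $H^I$, so it suffices to take $k=0$. Since $P_j=U^{-j}PU^j$, we have $Q_0=F^mU^{-m}$ and $Q_0e=\pm F^me$. Multiplying (4.4) by $\xi^T$ gives

$$\sigma\,\xi^TF^m\chi=h-|\xi|^2>0.\tag{4.6}$$

By (2.4) and (4.5), $H_0\xi=\xi+\Lambda(\xi^TF^me)F^me=\xi+\sigma F^m\chi=h\varphi$. Thus $\xi-t_0H_0\xi=\bar x_1$ and $\beta_0=\varphi^T\bar x_1/\varphi^T\xi=\beta$. □

Our first solution of (4.4) has orthogonal steps. For $\kappa\ge4(m+1)$ it shows that Theorem 3.1(a) with $n=m+1$ is sharp up to a constant factor in $\nu$.

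**Theorem 4.1.** *For every $m\ge1$ and $\kappa>1$ there are a quadratic function, a matrix $H^I$, a starting point and stored steps with the following properties. The eigenvalues of $H^IG$ are $\kappa,1,\dots,1$. With exact line searches, the standard and both repeated updates give $f_{k+1}-f_*=\rho^2(f_k-f_*)>0$ for all $k$, where $1-\rho\le2(m+1)/\kappa$.*

**Proof.** Take $\varphi=(-z)^m\phi_\rho$, so that $\beta=0$ and $\xi=z(-z)^m/(1-\rho z)$. The vectors $\varphi_{-j}=z^{j-1}$, $1\le j\le m$, are orthonormal. Thus $Q_k$ is an orthogonal projector and the three updates coincide.

The function $z^m(1-z)/(1-\rho z)$ lies in $\mathcal K$ and is $\equiv z^m/(1+z)$, so it equals $F^m\chi$. Hence (4.4) holds with $h=1/(1-\rho)>|\xi|^2$ and $\sigma=(-1)^{m+1}\rho h$. By (4.2), $|\chi|^2=m+1+(1-\rho)/(1+\rho)$, and (4.5) gives

$$1+\Lambda=(1+\rho)(1+m\rho)/(1-\rho).$$

It remains to choose $\rho\in(0,1)$ so that this number is $\kappa$. □

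The gain $m$ in this example comes from $|\chi|^2\approx m$. By (4.2), zeros near $-1$ have the greatest weight in $|\chi|^2$. With inexact line searches we can discard them and still solve (4.4).

**Assumption 4.1.** *The numbers $\vartheta$ and $\kappa$ satisfy $0<\vartheta\le\min(\varepsilon_2,1-2\varepsilon_1)$, $\kappa\ge3$ and*

$$\rho:=1-5200\,\ell^2/\kappa\ge3/4,\qquad\text{where}\quad\ell=\ln(\kappa/\vartheta).$$

For fixed $\vartheta$, or for $\vartheta$ equal to a fixed negative power of $\kappa$, this holds for all large $\kappa$. We have not tried to make the constant small.

**Theorem 4.2.** *Let Assumption 4.1 hold and $m\ge1$. There is a multiset $\mathcal A$ with at most $m+1$ elements for which the hypotheses of Lemma 4.1 are satisfied and*

$$1+\Lambda\le\kappa,\qquad|\beta|\le\vartheta/2,\qquad0<|\varphi(0)|<1/2 .$$

**Proof.** (i) Put $c=(-1)^m\vartheta(1-\rho)/4$ and

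$$\pi(z)=z^m(z-\rho)-c(1+z).$$

Since $2|c|<1-\rho$, Rouché's theorem shows that all $m+1$ zeros of $\pi$ lie in the open unit disk. None of them is $0$ or $\rho$. The product of $\phi_a$ over these zeros is

$$\Phi(z)=\frac{\pi(z)}{1-\rho z-cz^m(1+z)}.$$

Therefore

$$\Phi(0)=-c,\quad\Phi(\rho)=-ch_0,\quad h_0=\frac1{1-\rho-c\rho^m},\quad\frac45\le(1-\rho)h_0\le\frac43.\tag{4.7}$$

(ii) Let $\delta=1/(32\ell)$ and $z_0=-1+\delta$. The two terms of $\pi(z_0)$ have the same sign, so $|\pi(z_0)|\ge|c|\delta$. The denominator of $\Phi(z_0)$ has modulus at most $2$. Since $\ell>1$,

$$\frac1{|\Phi(z_0)|}\le\frac2{|c|\delta}=\frac{256\,\kappa}{5200\,\vartheta\ell}\le\frac\kappa\vartheta .$$

From (4.1) and $1-t\le-\ln t$ we obtain

$$\sum_{\pi(a)=0}\frac{\delta\,(1-|a|^2)}{(|1+a|+\delta)^2}\le-2\ln|\Phi(z_0)|\le2\ell.\tag{4.8}$$

Let $\mathcal A$ consist of the zeros with $|1+a|>\delta$, and let $\mathcal A_0$ consist of the others. Then (4.8) and (4.2) give

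$$\sum_{a\in\mathcal A_0}(1-|a|^2)\le8\ell\delta=\frac14,\qquad|\chi|^2\le1+\frac{8\ell}\delta=1+256\,\ell^2.\tag{4.9}$$

Put $\Phi_0=\prod_{a\in\mathcal A_0}\phi_a$, so that $\varphi=\pm\Phi/\Phi_0$. The elements of $\mathcal A_0$ have negative real parts. Hence $\Phi_0>0$ on $[0,1]$, and $|\phi_a(\rho)|\ge|a|$ for $a\in\mathcal A_0$ by (4.1). In view of (4.9),

$$\sqrt3/2\le\Phi_0(0)\le\Phi_0(\rho)\le1.\tag{4.10}$$

(iii) Let $\sigma=\beta/c$. From $(z-\rho)\xi\equiv-\beta$ and $(1+z)F^m\chi\equiv z^m$ we get

$$(z-\rho)(1+z)(\xi+\sigma F^m\chi)\equiv\sigma\pi .$$

Thus $\xi+\sigma F^m\chi$ vanishes on $\mathcal A$, with multiplicities. As an element of $\mathcal K$, it must be a constant multiple $h\varphi$. At $z=0$ we have $(F^m\chi)(0)=0$ and $\xi(0)=\varphi(\rho)$, so $h=\varphi(\rho)/\varphi(0)$. This proves (4.4).

(iv) By (4.3), (4.7), (4.10) and $\rho\ge3/4$,

$$h=\frac{h_0\Phi_0(0)}{\Phi_0(\rho)}\ge\frac{2\sqrt3}{5(1-\rho)},\qquad|\xi|^2\le\frac4{7(1-\rho)},\qquad\sigma^2=\frac{\rho^2h_0^2}{\Phi_0(\rho)^2}\le\frac{64}{27(1-\rho)^2}.$$

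Hence $h-|\xi|^2\ge0.12/(1-\rho)$, and (4.5) and (4.9) give

$$1+\Lambda\le1+\frac{20(1+256\,\ell^2)}{1-\rho}\le\frac{5200\,\ell^2}{1-\rho}=\kappa .$$

Finally, $|\beta|=|\sigma c|\le\vartheta/2$ and $|\varphi(0)|=|c|/\Phi_0(0)\in(0,1/2)$. □

## 5 Slow convergence from an empty memory

The sequence of Theorem 4.2 requires special stored pairs. We now show that an arbitrarily small nonquadratic term can make the method produce them itself.

**Theorem 5.1.** *Let Assumption 4.1 hold, $m\ge2$, $N\ge m+2$ and $0<\varepsilon<1$. There are a matrix $G=I+\Lambda ee^T$ with $|e|=1$, $1<1+\Lambda\le\kappa$, and a function $f\in C^\infty(\mathbb R^N)$ with the following properties.*

*(a) $(1-\varepsilon)G\preceq\nabla^2f\preceq(1+\varepsilon)G$ everywhere, and $f(x)=\frac12x^TGx$ near $x_*=0$.*

*(b) The standard method with $H^I=I$ has a run from an empty memory in which all stepsizes satisfy (2.1) and $|g_{k+1}^Td_k|\le\vartheta|g_k^Td_k|$, and*

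$$f_{k+1}=\rho^2f_k>0\qquad\text{for all }k\ge2m .$$

**Proof.** We work in the space $\mathcal K$ of Theorem 4.2, in normal coordinates, with $H^I=I+\Lambda ee^T$. The substitution $x=(H^I)^{1/2}\tilde x$ then gives the stated form. Further variables $x'$ can be added through the term $\frac12|x'|^2$ and started at zero. We number the iterations from $-2m$ and arrange that $x_k=g_k=\bar x_k$ for $k\ge0$.

(i) *The initial pairs.* Let $\psi_i=e$ for $-2m\le i<-m$, and let $\psi_0=\xi$. Let $\psi=(\psi_{-m},\dots,\psi_{-1})$ be unknown unit vectors near $(\varphi_{-m},\dots,\varphi_{-1})$. For small $\eta>0$ and $i<0$ we prescribe

$$g_i=\eta^i\psi_i,\qquad y_i=g_{i+1}-g_i,\qquad s_i=-t_iH_ig_i .$$

Here $t_{-2m}=1/(1+\Lambda)$, the other $t_i$ equal $1$, and $H_i$ is the standard update formed from the preceding pairs. The points are defined backwards by $x_i=x_{i+1}-s_i$.

In the updates we may replace $(s_i,y_i)$, $i<0$, by the scaled pair

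$$(t_iH_i\psi_i,\ \psi_i-\eta\psi_{i+1}),$$

which makes sense also for $\eta=0$. We claim that for $\eta=0$ it equals $(\psi_i,\psi_i)$. This is clear for $i=-2m$. If $-2m<i<0$ and the claim holds for the earlier pairs, then (2.4) gives $H_i=I+\Lambda(Q_ie)(Q_ie)^T$. The oldest stored step is parallel to $e$, so $Q_ie=0$ and $H_i=I$. This proves the claim.

It follows by induction that the matrices $H_k$, $k<m$, are smooth functions of $(\eta,\psi)$ near $\eta=0$.

(ii) *Joining the sequence.* We need

$$(I-\varphi_k\varphi_k^T)\,H_k\bar x_k=0,\qquad k=0,\dots,m-1.\tag{5.1}$$

The $k$-th left side takes values in $\varphi_k^\perp$, so there are as many equations as unknowns. By Lemma 4.1, (5.1) holds for $\eta=0$ and $\psi_i=\varphi_i$, $-m\le i<0$. For $\eta=0$ the $k$-th equation involves only $\psi_{k-m},\dots,\psi_{-1}$, so the Jacobian with respect to $\psi$ is block triangular. We show that its diagonal blocks are nonsingular. By the symmetry $U$ it suffices to treat $k=0$, where

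$$H_0\xi=\xi+\Lambda(w^T\xi)w,\qquad w=P_{-1}\cdots P_{-m+1}\,p,\qquad p=e-(\psi_{-m}^Te)\psi_{-m}.$$

Let $\dot\psi\perp\varphi_{-m}$ be a variation of $\psi_{-m}$ in the kernel of the block, and let $\dot p,\dot w$ be the induced variations. Then $(w^T\xi)\dot w+(\dot w^T\xi)w$ is parallel to $\varphi_0$. It is also orthogonal to $\varphi_{-1}$, because $m\ge2$. Since

$$\varphi_{i+1}^T\varphi_i=\varphi^TU\varphi=\varphi(0)\ne0\quad\text{for all }i,\tag{5.2}$$

this vector is zero. By (4.6), $w^T\xi\neq0$. Multiplying by $\xi^T$ gives $\dot w^T\xi=0$, and then $\dot w=0$.

By (5.2), each $P_{i+1}$ is injective on the range of $P_i$. Hence $\dot p$ is parallel to $\varphi_{-m+1}$. The identity $|p|^2=p^Te$ gives $\dot p\perp2p-e$. On the other hand, $Ue=-e$ and $|\varphi_i^Te|=1/|\chi|$ give

$$\varphi_{-m+1}^T(2p-e)=-(\varphi_{-m}^Te)\,(1+2\varphi(0))\ne0 .$$

Thus $0=\dot p=-(\varphi_{-m}^Te)\dot\psi-(\dot\psi^Te)\varphi_{-m}$, which implies $\dot\psi=0$.

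By the implicit function theorem, (5.1) has a solution $\psi(\eta)$ that is continuous near $\eta=0$. For this solution $H_k\bar x_k$ is a positive multiple of $\varphi_k$, $0\le k<m$, so a positive stepsize leads from $\bar x_k$ to $\bar x_{k+1}$. For $k\ge m$ the same holds by Lemma 4.1.

(iii) *The function.* As $\eta\to0$, we have $\eta^{-i}x_i\to\psi_i(0)$ for $i<0$. Hence $|g_i-x_i|=o(|x_i|)$ and $|x_{i+1}|=o(|x_i|)$. Let $\Theta\in C^\infty$ be equal to $1$ near the origin and vanish outside the ball of radius $1/2$. Put

$$f(x)=\frac12|x|^2+\sum_{i=-2m}^{-1}(g_i-x_i)^T(x-x_i)\,\Theta\Big(\frac{x-x_i}{|x_i|}\Big).$$

For small $\eta$ the supports of the added terms are disjoint from each other and from the ball $|x|\le|\xi|$. Thus $\nabla f(x_i)=g_i$ and $f(x_i)=\frac12|x_i|^2$ for all $i$. Moreover, $\nabla^2f\to I$ uniformly as $\eta\to0$, which gives (a).

For $i<0$ we have $(f_{i+1}-f_i)/g_i^Ts_i\to1/2$ and $g_{i+1}^Ts_i/g_i^Ts_i\to0$, so the line search conditions hold for small $\eta$. For $k\ge0$ they hold because $|\beta_k|=|\beta|\le\vartheta/2$. Finally, $|\bar x_{k+1}|=\rho|\bar x_k|$, which proves (b). □

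## 6 Implementation

The number $r$ in Assumption 3.1 is large, but the sweeps need not be carried out one at a time. For $X,Z\in\mathbb R^{m\times m}$ let $[X,Z]$ denote the mapping

$$H\mapsto SXS^T+(I-SZ^TY^T)\,H\,(I-YZS^T).$$

By (2.3), $\mathcal F_k=[R^{-T}DR^{-1},R^{-1}]$. Reversing the order of the columns gives $\mathcal F_k^*=[L^{-T}DL^{-1},L^{-1}]$, where $L$ is the lower triangular part of $A$, diagonal included. The following rule extends the recursion in the proof of Theorem 3.1 of [18].

**Lemma 6.1.** *With $W=I-AZ_2$,*

$$[X_2,Z_2]\circ[X_1,Z_1]=[X_2+W^TX_1W,\ Z_2+Z_1W].\tag{6.1}$$

**Proof.** We have $S^T(I-YZ_2S^T)=WS^T$, and therefore $(I-YZ_1S^T)(I-YZ_2S^T)=I-Y(Z_2+Z_1W)S^T$. Substitution gives (6.1). □

We use this rule for repeated squaring, as in Smith's method for matrix equations [17].

**Algorithm 6.1**

*Data:* The memory $m$, an integer $j\ge0$ (so that $r=2^j$), a symmetric positive definite matrix $H^I$ and the parameters $\varepsilon_1,\varepsilon_2$.

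*Step 0: Initiation.* Choose $x_0$ and set $k=0$, $d_0=-H^Ig_0$.

*Step 1: Line search.* If $g_k=0$, stop. Otherwise find $t_k$ satisfying (2.1) and compute $x_{k+1},s_k,y_k$.

*Step 2: Stored pairs.* Append $s_k,y_k$ to $S,Y$, keep the last $m$ columns, update $A$ and increase $k$ by one.

*Step 3: Repetition.* Compute $[X,Z]=\mathcal F_k\circ\mathcal F_k^*$ by (6.1). Replace this mapping by its square $j$ times.

*Step 4: Direction vector.* Set $q=H^I(g_k-YZS^Tg_k)$ and $d_k=-q-S(XS^Tg_k-Z^TY^Tq)$. Go to Step 1.

Apart from the line search and one product with $H^I$, an iteration takes $O(mN+(j+1)m^3)$ operations. Assumption 3.1 with $n=m+1$ is met with $j=O(\ln(m+1)+\ln\ln(\lambda_1+2))$.

## 7 Global convergence and its rate

**Assumption 7.1.** *The function $f$ is twice continuously differentiable, and $\underline GI\preceq\nabla^2f(x)\preceq\overline GI$ for all $x$, where $0<\underline G\le\overline G<\infty$.*

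The numbers $\lambda_i$, $\theta$ and $\nu$ now refer to $G=\nabla^2f(x_*)$.

**Theorem 7.1.** *Let Assumptions 3.1 and 7.1 hold and let the stepsizes satisfy (2.1). If the infinitely repeated update is used, suppose also that $\varrho(C)\le\bar\varrho<1$ in every iteration. Then, from any starting point, the method terminates at $x_*$ or converges to $x_*$ with*

$$\limsup_{k\to\infty}\frac{f_{k+n}-f_*}{f_k-f_*}\le\exp(-n\nu),\tag{7.1}$$

*where $\nu$ is given by Theorem 3.1. In particular, $T\le4\bar\lambda_n/\omega$ if $H^I\succeq G^{-1}$.*

**Proof.** (i) The scaled pairs $(s_j,y_j)/|s_j|$ lie in the compact set

$$\{(s,y):\ |s|=1,\ |y|\le\overline G,\ s^Ty\ge\underline G\}.$$

Update (3.2) is a continuous function of at most $m$ such pairs, with positive definite values. By (3.1), the same is true of the infinitely repeated update on the closed subset where $\varrho(C)\le\bar\varrho$. Scaling the pairs changes $C$ only by a similarity.

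The condition numbers of $H_k$ are therefore bounded, and the cosines of the angles between $d_k$ and $-g_k$ are bounded away from zero. By Zoutendijk's theorem ([15], Theorem 3.2), $g_k\to0$. Hence $x_k\to x_*$.

(ii) Suppose that the ratio in (7.1) tends to some $\tau>\exp(-n\nu)$ along a subsequence. In normal coordinates,

$$f(x)-f_*=\tfrac12|x|^2+o(|x|^2),\qquad\nabla f(x)=x+o(|x|),\qquad y_j=s_j+o(|s_j|).$$

Pass to a further subsequence on which $x_{k+i}/|x_k|\to\hat x_i$ for $0\le i\le n$, and $s_{k+i}/|s_{k+i}|\to\hat s_i$ for $-m\le i<n$. Since $f_k$ decreases, $1\ge|\hat x_i|^2\ge|\hat x_n|^2=\tau>0$.

Let $0\le i<n$. By continuity, $H_{k+i}$ tends to the repeated update $\hat H_i$ formed from the pairs $(\hat s_j,\hat s_j)$, $i-m\le j<i$. Thus $d_{k+i}/|x_k|\to-\hat H_i\hat x_i\ne0$, and the stepsizes $t_{k+i}$ converge. Their limits satisfy (2.1) for $\frac12|x|^2$, and they are positive by the second of these conditions. Hence $\hat s_i$ is parallel to $\hat x_{i+1}-\hat x_i$.

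The points $\hat x_0,\dots,\hat x_n$ therefore form a run on a quadratic function with reduction factor $\tau$. This contradicts Theorem 3.1. The bound on $T$ follows from (7.1) and (1.1). □

For example, let $f=f^0+\frac\mu2|x|^2$ satisfy Assumption 7.1, with $f^0$ convex and $\mu>0$. Take $H^I=I/\mu$ and $n=m+1$. Then Theorem 7.1 gives

$$T\le\frac4\omega\Big(1+\frac{\operatorname{Tr}\nabla^2f^0(x_*)}{\mu(m+1)}\Big).$$

We can now compare the two methods on the same function.

**Corollary 7.1.** *Let $f$ be the function of Theorem 5.1 and let $H^I=I$. The standard method has a run from an empty memory, with stepsizes satisfying (2.1), whose cost is*

$$T\ge\frac{\kappa}{14000\,\ln^2(\kappa/\vartheta)}.$$

*Every run of Algorithm 6.1 with $2^j\ge4(m+1)^3\ln\kappa$ terminates or has*

$$T\le\frac4\omega\Big(1+\frac\kappa{m+1}\Big).$$

**Proof.** For the run of Theorem 5.1 we have $1/T=-2\ln\rho\le\frac83(1-\rho)$, because $\rho\ge3/4$. This gives the first bound. The second is Theorem 7.1 with $\bar\lambda_{m+1}=1+\Lambda/(m+1)$. □

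The first bound is optimal up to the logarithmic factor. Near its minimizer $f$ is quadratic, so in normal coordinates (2.4) eventually gives $I\preceq H_k\preceq\kappa I$ for the standard method. Then $\gamma_k\ge1/\kappa$ in (2.5), and $T\le\kappa/\omega$.

## 8 Conclusions

With a fixed initial matrix and Wolfe line searches, repeating the stored updates changes the order of the worst-case cost. If $H^I\succeq G^{-1}$ and there are enough repetitions, the largest eigenvalue of $H^IG$ in the cost bound is replaced by the mean of the $m+1$ largest. With a single sweep, the worst-case gain from any memory $m\ge2$ is at most of order $\ln^2\kappa$, even when only one eigenvalue is large.

The lower bound is asymptotic, has a large constant and depends on a particular choice of admissible stepsizes. It does not predict the typical gain for small $m$, and we report no numerical experiments. We have not determined the least number of sweeps that gives the full gain, nor whether the separation persists under the usual variable scaling of $H^I$.
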